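# Marginal productivity indices in the worst case: a sharp condition for index scheduling of a preemptive multiclass make-to-order/-stock $M/M/1$ queue

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks for which arrival and production rates the marginal productivity index (MPI) policy stays within a fixed factor of optimal, whatever the convex holding costs. We settle the question for the preemptive multiclass make-to-order/make-to-stock $M/M/1$ queue under the long-run average criterion. Costs are nonnegative, vanish at zero net backorders and are polynomially bounded. The factor may depend on the rates, but not on the costs or storage capacities. We show that: (i) with an explicit hedging point, such a factor exists if and only if every proper subset of two or more products satisfies one explicit inequality; (ii) otherwise, no monotone index rule extending the $c\mu$ rule has such a factor; and (iii) the condition always holds for two products, whereas for three products with identical rates it holds exactly when the load is below $3/4$.

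**Keywords:** Stochastic scheduling, restless bandit, index policy, hedging point, multiclass queue, performance guarantee.

## 1 Introduction

Niño-Mora (2004) proposed a *hedging point and index policy* for a machine shared by make-to-order (MTO) and make-to-stock (MTS) products with convex holding costs. Each product bids its *marginal productivity index (MPI)*, an extension of the index of Whittle (1988). In the MTO case this index is due to Ansell et al. (2003) and Glazebrook et al. (2003). The policy was nearly optimal under the long-run average (LRA) criterion in all sixteen instances that Niño-Mora tested. Every one of those instances has two products.

A product's MPI anticipates the backlog that the product can build up alone. It ignores backlogs that several products build up together. We ask when this omission is harmless: *for which rates is the ratio of MPI cost to optimal cost bounded over all convex costs, and can another index succeed where the MPI fails?*

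Earlier guarantees are of other kinds. The generalized $c\mu$ rule is optimal in heavy traffic (Van Mieghem, 1995). Whittle's policy is, under certain conditions, optimal in a many-project limit (Weber and Weiss, 1990). For two MTS products with linear costs, de Véricourt et al. (2000) determine part of the optimal policy. For two classes with age-dependent cost rates, one of them constant, Gurushankar et al. (2026) show that Whittle's policy is the best nondecreasing index policy. Guha et al. (2010) give approximation guarantees, and a bad example for Whittle's policy, in other restless bandit models. We know of no earlier guarantee for the present model that holds at a fixed load uniformly over convex costs.

Closest in method is the work on buffer and delay overflow of Bertsimas et al. (1998), Stolyar and Ramanan (2001) and Dupuis et al. (2009), where subsets of classes also govern rare events. Those papers identify exponential decay rates. Our question requires estimates up to constant factors, uniformly over nonlinear switching curves.

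We borrow four devices. Test functions formed as minima over subsets follow the subsolutions of Dupuis et al. (2009). The exponential martingale is that of Kingman (1964). Lemma 3.1(c) is a form of the decomposition of Fuhrmann and Cooper (1985). Lemma 3.2 uses the square-root argument of Kakutani (1948).

### 1.1 Contributions

For exponential production times and preemptive policies, we obtain: (i) a necessary and sufficient condition on the rates for the MPI policy to have a bounded ratio; (ii) a proof that the same condition is necessary for every monotone index rule extending the $c\mu$ rule; and (iii) a hedging point and a lower bound on optimal cost, both obtained from one monotone scalar search. Under the condition, the bound is tight up to a factor depending on the rates. The hedging point does not rely on Conjecture 3.13 of Niño-Mora (2004).

We make no claim that the factors stay bounded as the load tends to one, nor any claim about nonpreemptive $M/G/1$ systems.

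### 1.2 Structure of the paper

Section 2 states the problem and the main theorem. Section 3 proves sufficiency of the condition, and Section 4 proves necessity. Section 5 evaluates the condition in special cases.

## 2 Motivating problem

### 2.1 Model

The products are $k\in\mathbb K=\{1,\dots,K\}$, with $K\ge2$. Product $k$ has Poisson orders at rate $\lambda_k>0$ and exponential production times at rate $\mu_k$, all independent. Write $\rho_k=\lambda_k/\mu_k$, and assume $\rho=\sum_k\rho_k<1$. The product's state is its net backorder level, in $N_k=\{-s_k,-s_k+1,\dots\}$. Here $s_k\geq0$ is the storage capacity, which is zero for an MTO product. State $x$ incurs cost at rate $h_k(x)$.

**Assumption 2.1** *Each $h_k:N_k\to[0,\infty)$ is convex, vanishes at $0$, and is bounded by some polynomial. Some $h_k$ is positive at some positive state.*

The rates are fixed, and an *instance* is a choice of $(s_k,h_k)_{k\in\mathbb K}$. Throughout, **$c$ and $C$ denote positive constants that depend only on the rates**. Their values may change from line to line.

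Action $u\in\mathbb K$ works on product $u$, and action $0$ idles. The generator is
$$\mathcal G_uF(\mathbf x)=\sum_k\lambda_k[F(\mathbf x+\mathbf e_k)-F(\mathbf x)]+\mu_u[F(\mathbf x-\mathbf e_u)-F(\mathbf x)],$$
without the last term if $u=0$. An admissible policy $\pi$ is nonanticipative, may preempt, and induces an equilibrium state-action pair $(\mathbf X,A)$ with finite moments. Its LRA cost is $f^\pi=\mathbb E\sum_kh_k(X_k)$, and $f^*=\inf_\pi f^\pi$.

For polynomially bounded $F$ we have the equilibrium equation
$$\mathbb E[\mathcal G_AF(\mathbf X)]=0.\tag{1}$$
Under a stationary policy, (1) holds for every integrable $F$, since transition rates are bounded. Taking $F=1\{x_k\ge j\}$ gives
$$\mathbb P(X_k=j,\,A=k)=\rho_k\,\mathbb P(X_k=j-1).\tag{2}$$
In particular, $\mathbb P(A=0)=1-\rho$.

Let $\mathbb P(L_k=j)=(1-\rho_k)\rho_k^j$ for $j\ge0$, and write $\Delta h(x)=h(x)-h(x-1)$. The MPI is
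$$\nu_k^*(x)=\mu_k\,\mathbb E[\Delta h_k(x+L_k)].$$
The MPI policy $\tilde\pi(\mathbf i)$ with hedging point $\mathbf i\le\mathbf 0$ idles when $\mathbf x\le\mathbf i$. Otherwise it works on a product of largest MPI among those with $x_k>i_k$. Here and below, ties are broken in any stationary way.

We compare the MPI with the following class of rules.

**Definition 2.2** An *index rule* assigns to each product $k$ and each MTO cost $h$ a nondecreasing function $I_k(\cdot\,;h):\{1,2,\dots\}\to\mathbb R$. We require that $I_k(1;h)\to\infty$ when $h(x)=vx$ and $v\to\infty$. The assignment may depend on the rates of all products. Its policy works on a nonempty queue of largest index.

Every nondecreasing index that reduces to the $c\mu$ rule on linear costs qualifies. This includes the MPI and the generalized $c\mu$ index $\mu_k\Delta h_k$.

### 2.2 Coalition exponents and main result

For nonempty $S\subseteq\mathbb K$, let $\theta_S$ be the unique root in $(0,\min_{k\in S}\mu_k)$ of
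$$\sum_{k\in S}\frac{\lambda_k}{\mu_k-\theta}=1.$$
For $k\in S$, put $z_k^S=\mu_k/(\mu_k-\theta_S)$ and $r_k=\log(1/\rho_k)$. Define the *coalition exponent*
$$\alpha_S=\sum_{k\in S}\frac{\log z_k^S}{r_k}.$$

The intuition is as follows. One more order multiplies the backorder part of product $k$'s MPI by at most $1/\rho_k$. With the machine devoted to $S$, a surge that multiplies all these indices by $\gamma$ therefore has probability of order at most $\gamma^{-\alpha_S}$. A single product has exponent $1$. Thus $\alpha_S>1$ says that joint surges matter less than the individual surges that the MPI already prices.

**Theorem 2.3** *For fixed rates with $\rho<1$, the following are equivalent.*

(a) *The ratio $f^{\tilde\pi(\mathbf i^*)}/f^*$ is bounded over all instances satisfying Assumption 2.1, where $\mathbf i^*$ is the hedging point of Section 3.2.*

(b) *Some index rule has a bounded ratio over all pure MTO instances satisfying Assumption 2.1.*

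(c) *$\alpha_S>1$ for every $S$ with $2\le|S|\le K-1$.*

No condition is placed on the full set $\mathbb K$. In pure MTO instances $\mathbf i^*=\mathbf 0$, so (a) implies (b).

## 3 Bounds on optimal and MPI cost performance

### 3.1 Preliminary results

For $x\in\mathbb Z$, define
$$h_k^{\rm B}(x)=h_k(x^+),\qquad H_k(x)=\mathbb E\,h_k^{\rm B}(x+L_k),\qquad \nu_k(x)=\mu_k\Delta H_k(x).$$
Thus $\nu_k$ is the MPI of the backorder cost alone. Put $M(\mathbf x)=\max_k\nu_k(x_k)$. For a wage $\gamma>0$, define the threshold
$$a_k(\gamma)=\sup\{x\in\mathbb Z:\nu_k(x)\le\gamma\}\in\mathbb Z\cup\{\infty\}.$$

**Lemma 3.1**

(a) *The index $\nu_k$ is nonnegative and nondecreasing, $\mathcal G_k\nu_k\le0$, and*
$$\rho_k\nu_k(x+1)\le\nu_k(x)\le\mu_kH_k(x).$$
*For $x\le0$, we have $\nu_k(x)=\mu_k(1-\rho_k)H_k(x)=\rho_k^{-x}\nu_k(0)$.*

(b) *If $\gamma'\ge\gamma$, then $a_k(\gamma')\ge a_k(\gamma)+\log(\gamma'/\gamma)/r_k-1$.*

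(c) *Under any admissible policy,*
$$\mathbb E[H_k(X_k);A\ne k]=(1-\rho_k)\,\mathbb E\,h_k^{\rm B}(X_k).$$
*Hence $\mathbb E[\nu_k(X_k);A\neq k]\le\mu_kf^\pi$.*

*Proof.* The function $h_k^{\rm B}$ is convex and nondecreasing, and
$$H_k(x)=(1-\rho_k)h_k^{\rm B}(x)+\rho_kH_k(x+1).\tag{3}$$
Differencing (3) twice gives $\mathcal G_k\nu_k=-\mu_k^2(1-\rho_k)\Delta^2h_k^{\rm B}\le0$. The rest of (a) follows from the definitions, (3) and its first difference. Part (b) follows from $\nu_k(x+j)\le\rho_k^{-j}\nu_k(x)$. By (2), $\mathbb E[H_k(X_k);A=k]=\rho_k\mathbb EH_k(X_k+1)$, and (3) then gives (c). $\square$

Write $\theta=\theta_{\mathbb K}$, $z_k=z_k^{\mathbb K}$ and $q(\mathbf x)=z^{\mathbf x}=\prod_kz_k^{x_k}$. For every $j\in\mathbb K$ we have $\sum_k\lambda_k(z_k-1)=\theta=\mu_j(1-1/z_j)$. Therefore
$$\mathcal G_uq=\theta q\,1\{u=0\}.\tag{4}$$

**Lemma 3.2** *There is $\eta>0$, depending only on the rates, such that for all $k$*
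$$\mathcal G_k\big(\sqrt{\nu_k}\,q^{1/2+\eta}\big)\le-c\,\sqrt{\nu_k}\,q^{1/2+\eta}.$$

*Proof.* Either $\nu_k\equiv0$, and there is nothing to prove, or $\nu_k>0$ everywhere. Under action $k$, a transition of rate $w$ multiplies $\nu_k$ by some $R\in[\rho_k,1/\rho_k]$ and multiplies $q$ by some $R'$. Summing over transitions, $\sum w(R-1)\le0$ and $\sum w(R'-1)=0$. Hence
$$\sum w(\sqrt{RR'}-1)\le-\tfrac12\sum w(\sqrt R-\sqrt{R'})^2\le-\tfrac12\sum_{l\ne k}\lambda_l(\sqrt{z_l}-1)^2<0.$$
For $\eta\le1$, replacing $\sqrt{R'}$ by $(R')^{1/2+\eta}$ changes the left side by at most $C\eta$. $\square$

Fix this $\eta$. Each transition multiplies $q$ by one of the numbers $z_k^{\pm1}\neq1$. So (4) and strict convexity or concavity give
$$\mathcal G_uq^{1+\eta}\ge c\,q^{1+\eta},\qquad \mathcal G_u\log q\le-c+C1\{u=0\},\qquad \mathcal G_u\sqrt q\le-c\sqrt q\quad(u\ne0).\tag{5}$$
The first two inequalities hold for every action.

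We also use the *minimum rule*: if $F=\min_jF_j$ and $F(\mathbf x)=F_j(\mathbf x)$, then $\mathcal G_uF(\mathbf x)\le\mathcal G_uF_j(\mathbf x)$.

### 3.2 Balancing wage and hedging point

Given a wage $\beta>0$, write $\gamma_n=2^n\beta$ and $\mathbf a^n=(a_k(\gamma_n))_{k\in\mathbb K}$. Define
$$i_k(\beta)=\min\{x\in N_k:\mu_kh_k(x)\le\beta\},\qquad \Lambda(\beta)=\sum_{n\ge0}\gamma_n\,z^{\mathbf i(\beta)-\mathbf a^n}.$$
A term is zero if $\mathbf a^n$ has an infinite component. Call $\beta$ *sufficient* if
$$\mathbf i(\beta)\le\mathbf a^0\quad\text{and}\quad\Lambda(\beta)\le\beta.$$

As $\beta$ increases, $\mathbf i(\beta)$ and $\Lambda(\beta)/\beta$ do not increase, and the thresholds do not decrease. So the sufficient wages form a half-line, which Theorem 3.4 shows to be nonempty. Its endpoint $\beta^*$ is at least $\max_k\nu_k(-s_k)>0$. The endpoint is itself sufficient, by right-continuity of $i_k$ and $a_k$ and monotone convergence.

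We call $\beta^*$ the *balancing wage*, and take $\mathbf i^*=\mathbf i(\beta^*)$ as the hedging point. Thus each product is stocked as far as a common cap on rate-weighted holding cost allows.

### 3.3 Lower bound

**Proposition 3.3** *For every admissible policy and every $\beta>0$,*
$$\mathbb E[q(\mathbf X);\,A=0,\ \mathbf X\le\mathbf a^0]\ \sum_{n\ge0}\gamma_nz^{-\mathbf a^n}\le Cf^\pi.$$

*Proof.* It suffices to bound the sum over $0\le n\le n_1$, where $\mathbf a^{n_1}$ is finite. All sums over $n$ below have this range. Put $\bar z=\max_kz_k$ and
$$y_n=\frac{q}{\bar z^2z^{\mathbf a^n}},\qquad p_n=\mathbb P(1/\bar z\le y_n\le\bar z),\qquad Q=\sum_n\gamma_np_n<\infty.$$
If $y_n\ge1/\bar z$, then some $x_k>a_k^n$, and so $M>\gamma_n$.

*Step 1: three test functions.* Apply (1) to $y_n\wedge1$, $(y_n\wedge1)^{1+\eta}$ and $(\log y_n)^+$. On the window $1/\bar z\le y_n\le\bar z$, their drifts are at most $C$ in absolute value. Outside it, no transition crosses $y_n=1$. So (4) and (5) yield, respectively,
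$$\mathbb E[y_n;\,A=0,\ y_n<1/\bar z]\le Cp_n,\tag{6}$$
$$\mathbb E[y_n^{1+\eta};\,y_n<1/\bar z]\le Cp_n,\qquad \mathbb P(y_n>\bar z)\le Cp_n+C\,\mathbb P(M>\gamma_n,\,A=0).$$
On $\{\mathbf X\le\mathbf a^0\}$ we have $y_n\le\bar z^{-2}$. By (6), it therefore remains to show that $Q\le Cf^\pi$.

We have $\sum_n\gamma_n1\{M>\gamma_n\}\le2M$, and $\mathbb E[M;A=0]\le Cf^\pi$ by Lemma 3.1(c). The last two displayed inequalities thus give
$$\sum_n\gamma_n\,\mathbb E(y_n\wedge1)^{1+\eta}\le C(Q+f^\pi).\tag{7}$$

*Step 2: charging to products not in service.* Let $F_{k,n}=\sqrt{\nu_k}\,(y_n\wedge\bar z)^{1/2+\eta}$. By concavity, $\mathcal G_k\sqrt{\nu_k}\le0$. Lemma 3.2 and the minimum rule then give
$$\mathcal G_kF_{k,n}\le-cF_{k,n}1\{y_n\le\bar z\}.$$
For $u\ne k$ we have $\mathcal G_uF_{k,n}\le CF_{k,n}$, since each transition multiplies $F_{k,n}$ by at most $C$. By (1),
$$\mathbb E[F_{k,n};\,y_n\le\bar z]\le C\,\mathbb E[F_{k,n};\,A\ne k].$$
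On the window, $\sum_kF_{k,n}\ge c\sqrt{\gamma_n}$. Multiply by $\sqrt{\gamma_n}$ and sum over $k$ and $n$. With $Z=\sum_n\sqrt{\gamma_n}\,(y_n\wedge1)^{1/2+\eta}$, the Cauchy–Schwarz inequality and Lemma 3.1(c) give
$$Q\le C\sum_k\mathbb E[\sqrt{\nu_k}\,Z;\,A\ne k]\le C\sqrt{f^\pi\,\mathbb EZ^2}.\tag{8}$$

*Step 3: closing the estimate.* We claim that, pointwise,
$$Z^2\le C\sum_n\gamma_n(y_n\wedge1)^{1+\eta}.$$
The terms of $Z$ with $y_n\ge1$ form a geometric sum, which is at most $C$ times its last term. The square of the sum of the remaining terms is at most
$$\Big(\sum_{y_n<1}\gamma_ny_n^{1+\eta}\Big)\Big(\sum_{y_n<1}y_n^\eta\Big).$$
The second factor is at most $C$, because $y_{n+j}\le C2^{-j\alpha_{\mathbb K}}y_n$ by Lemma 3.1(b). This proves the claim.

Now (7) and (8) give $Q^2\le Cf^\pi(Q+f^\pi)$. Hence $Q\le Cf^\pi$. $\square$

**Theorem 3.4** *For all rates with $\rho<1$ and all instances, $f^*\ge c\beta^*$.*

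*Proof.* Let $\pi$ be admissible. Lemma 3.1(c) and Assumption 2.1 give $f^\pi>0$. Put $\beta=C_0f^\pi$. By Markov's inequality, each of the events $\{\mu_kh_k(X_k)>\beta\}$ and $\{A=0,\ \nu_k(X_k)>\beta\}$ has probability at most $\mu_k/C_0$. So for large $C_0$,
$$\mathbb P(A=0,\ \mathbf i(\beta)\le\mathbf X\le\mathbf a^0)\ge(1-\rho)/2.$$
Thus $\mathbf i(\beta)\le\mathbf a^0$, and Proposition 3.3 gives $\Lambda(\beta)\le Cf^\pi$ with $C$ independent of $C_0$. Taking also $C_0\ge C$ makes $\beta$ sufficient. $\square$

### 3.4 Upper bound

**Lemma 3.5** *Consider a stationary policy that keeps the state in $\{\mathbf x\ge\mathbf i\}$ and idles only at $\mathbf i$. It is admissible, $\mathbb E\sqrt{q(\mathbf X)}<\infty$, and*
$$\mathbb P(q(\mathbf X)\ge t)\le Cq(\mathbf i)/t\qquad(t>0).$$
*In particular, $\mathbb E[X_k-i_k]\le C$.*

*Proof.* The last inequality in (5) and the Foster–Lyapunov criterion give the first two claims. The tail bound is trivial for $t\le q(\mathbf i)$. For larger $t$, apply (1) to $\min(q/t,\sqrt{q/t})$. The minimum rule gives $c\,\mathbb P(q\ge t)\le\theta q(\mathbf i)/t$. $\square$

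**Proposition 3.6** *Suppose that condition (c) of Theorem 2.3 holds and that $\mathbf i=\mathbf i(\beta)\le\mathbf a^0$. Then*
$$f^{\tilde\pi(\mathbf i)}\le C(\beta+\Lambda(\beta)).$$

*Proof.* We work on the recurrent class $\{\mathbf x\ge\mathbf i\}$. For $x>i_k$, the increments of the stock cost $h_k(x\wedge0)$ lie in $[-h_k(i_k),0]$. Hence $\nu_k(x)-\beta\le\nu_k^*(x)\le\nu_k(x)$.

If $M>\beta$, a product attaining $M$ is above its hedging level. The product $l$ in service then has $\nu_l(x_l)\ge M-\beta$. Consequently,
$$\text{if $n\ge1$ and $M>\gamma_n$, the policy works on some $l$ with $x_l>a_l^{n-1}$.}\tag{9}$$

*Step 1: test functions.* Let $\mathbf b^S=(\log z_k^S)_{k\in S}$. Enlarging $S$ strictly decreases $\theta_S$, and hence each $b_k^S$. For $|S|\ge2$ and a small $\delta>0$, put
$$\mathcal B_S=\{(1-\delta)\mathbf b^{S'}:S\subseteq S'\subsetneq\mathbb K\}\cup\{(1+\delta)\mathbf b^{\mathbb K},\ \tfrac12\mathbf b^{\mathbb K}\},$$
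$$T_S^n(\mathbf x)=\min_{\mathbf b\in\mathcal B_S}\exp\sum_{k\in S}b_k(x_k-a_k^n),\qquad U_S=\sum_{n\ge K-|S|}\gamma_nT_S^n.$$
Here $T_S^n=0$ if $a_k^n=\infty$ for some $k\in S$. Each $T_S^n$ is bounded by a multiple of $\sqrt q$, so it is integrable. Since $\mathcal B_{S\cup\{l\}}\subseteq\mathcal B_S$,
$$T_S^n\le T_S^{n-1},\qquad\text{and}\qquad T_S^{n-1}\le T_{S\cup\{l\}}^{n-1}\ \text{ if }x_l>a_l^{n-1}.\tag{10}$$

Under an action $j\in S$, the generator multiplies $\exp\sum_{k\in S}b_kx_k$ by
$$\psi_{S,j}(\mathbf b)=\sum_{k\in S}\lambda_k(e^{b_k}-1)-\mu_j(1-e^{-b_j}).$$
For $S'\supseteq S$, the function $t\mapsto\psi_{S',j}(t\mathbf b^{S'})$ is strictly convex and vanishes at $0$ and $1$. So $\psi_{S,j}(t\mathbf b^{S'})\le\psi_{S',j}(t\mathbf b^{S'})<0$ for $0<t<1$. Also, $\psi_{S,j}(\mathbf b^{\mathbb K})<0$ when $S\ne\mathbb K$.

We can therefore fix $\delta$, depending only on the rates, so that the following hold whenever $2\le|S|<K$:

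(i) $\psi_{S,j}(\mathbf b)<0$ for all $j\in S$ and $\mathbf b\in\mathcal B_S$;

(ii) in each coordinate of $S$, the largest member of $\mathcal B_S$ is $(1-\delta)\mathbf b^S$ and the smallest is $\frac12\mathbf b^{\mathbb K}$;

(iii) $(1-\delta)\alpha_S>1$.

For such $S$, property (i) and the minimum rule give $\mathcal G_uT_S^n\le-cT_S^n$ if $u\in S$, and $\mathcal G_uT_S^n\le CT_S^n$ otherwise. Applying (1) and summing over $n$,
$$\mathbb EU_S\le C\,\mathbb E[U_S;\,A\notin S].\tag{11}$$

*Step 2: enlarging a coalition.* Let $2\le|S|<K$, and fix a state whose action is not in $S$. Let $m$ be the least $n\ge K-|S|$ with $M\le\gamma_n$. Then $\mathbf x\le\mathbf a^m$. By (ii) and Lemma 3.1(b),
$$T_S^n\le C\,2^{-(1-\delta)\alpha_S(n-m)}\,T_S^m\qquad(n\ge m).$$
By (iii), it follows that $\sum_{n\ge m}\gamma_nT_S^n\le C\gamma_mT_S^m$.

If $m=K-|S|$, this gives $U_S\le C\beta$, because $T_S^m\le1$. Otherwise $\gamma_mT_S^m\le2\gamma_{m-1}T_S^{m-1}$. In that case (9) and (10) give, for the product $l\notin S$ in service,
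$$U_S\le C\sum_{n=K-|S|}^{m-1}\gamma_nT_S^n\le C\sum_{n=K-|S|}^{m-1}\gamma_nT_{S\cup\{l\}}^{n-1}\le CU_{S\cup\{l\}}.$$
Together with (11), this shows that
$$\mathbb EU_S\le C\beta+C\sum_{l\notin S}\mathbb EU_{S\cup\{l\}}.$$

For the full set, $T_{\mathbb K}^n=\varphi(q/z^{\mathbf a^n})$ with $\varphi(y)=\min(y^{1+\delta},y^{1/2})$. Lemma 3.5 gives
$$\mathbb ET_{\mathbb K}^n\le Cz^{\mathbf i-\mathbf a^n}\int_0^\infty\frac{\varphi'(y)}{y}\,dy\le Cz^{\mathbf i-\mathbf a^n}.$$
Downward induction on $|S|$ now yields
$$\mathbb EU_S\le C(\beta+\Lambda(\beta))\qquad(|S|\ge2).\tag{12}$$

*Step 3: the cost.* The stock cost rate is at most $\sum_kh_k(i_k)\le C\beta$. By Lemma 3.1(c), it remains to bound $\mathbb E[H_k(X_k);A\ne k]$.

We have $\nu_k\le\gamma_{K-1}+\sum_{n\ge K-1}\gamma_n1\{\nu_k>\gamma_n\}$. Summing this from $i_k+1$ to $x_k$, and using Lemma 3.1(a) at $i_k$,
$$\mu_kH_k(x_k)\le\frac{\beta}{1-\rho_k}+\gamma_{K-1}(x_k-i_k)+\sum_{n\ge K-1}\gamma_n(x_k-a_k^n)^+.$$
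The first two terms have mean at most $C\beta$, by Lemma 3.5.

Suppose that $A\ne k$ and $x_k>a_k^n$, with $n\ge K-1$. By (9), the product $l$ in service has $x_l>a_l^{n-1}$. Hence
$$T_{\{k,l\}}^{n-1}\ge\exp\big(\tfrac12b_k^{\mathbb K}(x_k-a_k^n)\big)\ge c\,(x_k-a_k^n).$$
On $\{A\ne k\}$, the last sum is therefore at most $C\sum_{l\ne k}U_{\{k,l\}}$. Now apply (12). $\square$

Theorem 3.4 and Proposition 3.6 give the following result, which shows that (c) implies (a).

**Theorem 3.7** *Under condition (c), every instance satisfies*
$$c\beta^*\le f^*\le f^{\tilde\pi(\mathbf i^*)}\le C\beta^*.$$

## 4 Necessity of the condition

In this section all instances are pure MTO, so $\mathbf i(\beta)=\mathbf 0$ and $\nu_k^*=\nu_k$ on positive states. We exhibit a conflict between two requirements. A good rule must give low priority to a product that is cheap on its own. It must also protect a coalition of such products when they are expensive together.

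Let $\kappa=\min_k\lambda_k/(\sum_k\lambda_k+\max_k\mu_k)$. Under a stationary nonidling policy, the balance equation at $\mathbf x+\mathbf e_k$ gives
$$\mathbb P(\mathbf X=\mathbf x+\mathbf e_k)\ge\kappa\,\mathbb P(\mathbf X=\mathbf x).\tag{13}$$

For $d\ge1$, let $g_d(x)=(x-d+1)^+$. With cost $g_d$, product $k$ has $\nu_k(x)=\mu_k\rho_k^{(d-x)^+}$. Write $\Lambda_S$ for the function $\Lambda$ of the system consisting only of the products in $S$. Call $S$ *regular* if $|S|\ge2$ and this subsystem satisfies condition (c). Every pair is regular.

### 4.1 Three estimates

**Lemma 4.1** *Let $S$ be regular, let $\beta>0$ satisfy $\beta\ge\max_{k\in S}\nu_k(0)$, and let $v\geq0$ satisfy $h_j(x)\le vx$ for $j\notin S$. Then $f^*\le C(\beta+v+\Lambda_S(\beta))$.*

*Proof.* Give $S$ preemptive priority and schedule it by the MPI. Serve the other products in a fixed priority order, without idling. Apply Proposition 3.6 to the subsystem $S$, and Lemma 3.5 to the whole system. $\square$

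**Lemma 4.2** *Let $k\ne l$ and $m,d\ge1$. Suppose that a stationary nonidling policy never serves $l$ when $x_k\ge m$ and $x_l\le d$. Then*
$$\mathbb P(X_l=d)\ge(1-\rho)\,\rho_l^d\,(1-\kappa^m)^{-d}.$$

*Proof.* Let $1\le j\le d$. By (13), $\mathbb P(X_l=j,\,X_k\ge m)\ge\kappa^m\mathbb P(X_l=j)$. So (2) gives
$$\rho_l\,\mathbb P(X_l=j-1)\le(1-\kappa^m)\,\mathbb P(X_l=j).$$
Iterate from $\mathbb P(X_l=0)\ge1-\rho$. $\square$

**Lemma 4.3** *Let $|S|\ge2$, $l\notin S$, $m\ge1$, and let $\beta>0$ satisfy $\beta\ge\max_{k\in S}\nu_k(m)$. Suppose that a stationary nonidling policy $\pi$ serves no product of $S$ when $x_l\ge1$ and $\max_{k\in S}x_k\le m$. Then*
$$f^\pi\ge c\,e^{cm}\Lambda_S(\beta).$$

*Proof.* Observe only the products in $S$, and regard every action outside $S$ as idling. The resulting state-action pair satisfies (1) for the subsystem. This is the only property of the policy that the proof of Proposition 3.3 uses.

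Let $q_S=\prod_{k\in S}(z_k^S)^{x_k}$. Let $\bar z$ and $\underline z$ be the largest and smallest $z_k^S$. Define
$$W(t)=\mathbb E[q_S;\,A\notin S,\ q_S\le t].$$
Then $W(1)\ge1-\rho$. The argument for (6), applied to $y=q_S/(\bar z^2t)$, gives
$$\mathbb P(\bar zt\le q_S\le\bar z^3t)\ge c\,W(t)/t.$$

If $\bar z^3t\le\underline z^{\,m}$, every state in this event has $\max_{k\in S}x_k\le m$. By (13), at least a fraction $\kappa$ of the event's probability has $X_l\ge1$, and hence $A\notin S$. Therefore $W(\bar z^3t)\ge(1+c)W(t)$. Iterating gives $W(\underline z^{\,m})\ge ce^{cm}$.

Finally, $q_S\le\underline z^{\,m}$ implies $x_k\le m\le a_k(\beta)$ for all $k\in S$. Proposition 3.3 for the subsystem completes the proof. $\square$

### 4.2 Proof that (b) implies (c)

Suppose that (c) fails and that an index rule $I$ has ratio at most $R<\infty$. Choose an inclusion-minimal $S$ with $2\le|S|<K$ and $\alpha_S\le1$. Then $S$ is regular. Fix $l\notin S$ and an integer $m\ge1$.

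*Step 1: cheap products must have low indices.* We claim that there are $\varepsilon>0$ and $J<\infty$ such that, for every $k\in S$ and every cost $h_k$,
$$\nu_k(0)\le\varepsilon\quad\Longrightarrow\quad I_k(m;h_k)\le J.\tag{14}$$

Give product $k$ the cost $h_k$, product $l$ the cost $g_d$, and all others zero cost. Put $\beta=\nu_l(0)=\mu_l\rho_l^d$, and suppose $\nu_k(0)\le\varepsilon\le\beta$. Since $a_l(\gamma)=\infty$ for $\gamma\ge\mu_l$,
$$\Lambda_{\{k,l\}}(\beta)\le2\mu_l\big(z_k^{\{k,l\}}\big)^{-a_k(\beta)},\qquad\text{where}\quad a_k(\beta)\ge\frac{\log(\beta/\varepsilon)}{r_k}-1.$$
This is at most $\beta$ if $\varepsilon=\varepsilon(d)$ is small enough. Lemma 4.1 then gives $f^*\le C_1\rho_l^d$, where $C_1$ depends only on the rates.

Choose $d$ with $(1-\rho)(1-\kappa^m)^{-d}>RC_1$. Put $\varepsilon=\varepsilon(d)$ and $J=I_l(d;g_d)$. If $I_k(m;h_k)>J$, monotonicity of the indices makes Lemma 4.2 applicable. The rule then costs at least $\mathbb P(X_l=d)>Rf^*$, a contradiction. This proves (14).

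*Step 2: together they are expensive.* Give each $k\in S$ the cost $\varepsilon\mu_k^{-1}\rho_k^{-D}g_D$, so that
$$\nu_k(x)=\varepsilon\rho_k^{-\min(x,D)}.$$
Give $l$ a linear cost $vx$ whose index at state $1$ exceeds $J$. Give all other products zero cost.

Let $\underline r$ and $\bar r$ be the smallest and largest $r_k$ over $S$, and now put $\beta=\varepsilon e^{\bar rm}$. Neither $\beta$ nor $v$ depends on $D$. By (14), the rule's policy $\pi$ satisfies the hypothesis of Lemma 4.3 for every $D$. With Lemma 4.1, we obtain
$$\frac{f^\pi}{f^*}\ge c\,e^{cm}\,\frac{\Lambda_S(\beta)}{\beta+v+\Lambda_S(\beta)}.\tag{15}$$

If $\varepsilon\le\gamma_n<\varepsilon e^{\underline rD}$, then $a_k(\gamma_n)\le\log(\gamma_n/\varepsilon)/r_k$ for all $k\in S$. The $n$th term of $\Lambda_S(\beta)$ is then at least
$$\varepsilon\,(\gamma_n/\varepsilon)^{1-\alpha_S}\ge\varepsilon.\tag{16}$$
Hence $\Lambda_S(\beta)\to\infty$ as $D\to\infty$, even in the boundary case $\alpha_S=1$.

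By (15), $R\ge ce^{cm}$. Since $m$ was arbitrary, this is a contradiction. The proof of Theorem 2.3 is complete. $\square$

## 5 Application to special cases

**Corollary 5.1** *In the model of Section 2, the following hold.*

(a) *For two products, the policy $\tilde\pi(\mathbf i^*)$ has a bounded ratio at all stable rates.*

(b) *For $K\ge3$ products with identical rates, it has a bounded ratio if and only if*
$$\rho<K(K-1)^{-(K-1)/(K-2)}.$$
*For $K=3$, this reads $\rho<3/4$.*

(c) *For $K\ge3$ and any fixed $\rho_1,\dots,\rho_K$, no index rule has a bounded ratio once $\mu_1/\mu_2$ is large enough.*

*Proof.* In (a), the condition of Theorem 2.3 is vacuous.

In (b), put $p=\rho/K$ and $s=|S|$. Then $z_k^S=1/(sp)$, so $\alpha_S>1$ is equivalent to $p<s^{-s/(s-1)}$. The right side decreases in $s$, so $s=K-1$ is the binding case.

In (c), take $S=\{1,2\}$. We have $\rho_1z_1^S+\rho_2z_2^S=1$. As $\mu_1/\mu_2\to\infty$, we have $z_1^S\to1$, because $\theta_S<\mu_2$. Hence $\alpha_S\to1+\log(1-\rho_1)/r_2<1$. $\square$

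The loss can be exponential in the position of a single kink in the costs.

**Corollary 5.2** *Let $K\ge3$, and let a pair $S$ have $\alpha_S<1$. For every large $D$, there is an MTO instance on which the MPI policy has ratio at least $ce^{cD}$. Its costs are multiples of $g_D$ on $S$, and are linear or zero elsewhere.*

*Proof.* Use the instance of Step 2 in Section 4.2, with
$$\varepsilon=1,\qquad \beta=e^{(1-\alpha_S)\underline rD},\qquad v=2\beta/\mu_l,\qquad m=\lfloor(\log\beta)/\bar r\rfloor.$$
Product $l$ has MPI $2\beta$, while $\nu_k(m)\le\beta$ for $k\in S$. So (15) applies. Some $\gamma_n$ lies in $[e^{\underline rD}/2,\,e^{\underline rD})$, and (16) then gives $\Lambda_S(\beta)\ge\beta/2$. $\square$

**Remark 5.3** The generalized $c\mu$ rule has an unbounded ratio at all stable rates, even for two products. Take $h_1(x)=x$ and $h_2=\rho_2^{-d}g_{d+1}$, with any other costs zero. Giving priority to product 2 costs at most $C$. By Lemma 4.2 with $m=1$, and by (2), the generalized $c\mu$ rule costs at least $c(1-\kappa)^{-d}$. Li et al. (2025) observe the same late reaction in simulations with age-dependent costs.

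Table 1 evaluates the pair exponent for the rates in the computational study of Niño-Mora (2004).

| Cases | $(\lambda_1,\lambda_2)$ | $(\mu_1,\mu_2)$ | $\theta_{\{1,2\}}$ | $\alpha_{\{1,2\}}$ |
|---|---|---|---|---|
| 1, 2, 5, 7–9 | (0.4, 0.4) | (1, 1) | 0.2 | 0.487 |
| 3, 6, 10 | (0.6, 0.1) | (1, 1) | 0.3 | 0.853 |
| 4, 11 | (1.2, 0.1) | (2, 1) | 0.5 | 0.864 |
| 12–16 | (1, 5) | (3, 12) | 1.146 | 0.553 |

*Table 1: Coalition exponents of the sixteen test cases.*

Corollary 5.1(a) covers all sixteen cases, yet every exponent is below one. Suppose that any third product is added, however small its load, with the system remaining stable. Then no index rule has a bounded ratio, and Corollary 5.2 provides costs on which the MPI policy loses an exponential factor. At these rates, the uniform guarantee holds only because there are exactly two products.

## References

Ansell, P. S., Glazebrook, K. D., Niño-Mora, J., and O'Keeffe, M. (2003). Whittle's index policy for a multi-class queueing system with convex holding costs. *Math. Methods Oper. Res.*, 57:21–39.

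Bertsimas, D., Paschalidis, I. Ch., and Tsitsiklis, J. N. (1998). Asymptotic buffer overflow probabilities in multiclass multiplexers: An optimal control approach. *IEEE Trans. Automat. Control*, 43:315–335.

de Véricourt, F., Karaesmen, F., and Dallery, Y. (2000). Dynamic scheduling in a make-to-stock system: A partial characterization of optimal policies. *Oper. Res.*, 48:811–819.

Dupuis, P., Leder, K., and Wang, H. (2009). Importance sampling for weighted-serve-the-longest-queue. *Math. Oper. Res.*, 34:642–660.

Fuhrmann, S. W. and Cooper, R. B. (1985). Stochastic decompositions in the $M/G/1$ queue with generalized vacations. *Oper. Res.*, 33:1117–1129.

Glazebrook, K. D., Lumley, R. R., and Ansell, P. S. (2003). Index heuristics for multiclass $M/G/1$ systems with nonpreemptive service and convex holding costs. *Queueing Systems*, 45:81–111.

Guha, S., Munagala, K., and Shi, P. (2010). Approximation algorithms for restless bandit problems. *J. ACM*, 58(1), Article 3.

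Gurushankar, K., Li, Z., Harchol-Balter, M., and Scheller-Wolf, A. (2026). LookAhead: The optimal non-decreasing index policy for a time-varying holding cost problem. arXiv:2601.08960.

Kakutani, S. (1948). On equivalence of infinite product measures. *Ann. of Math.*, 49:214–224.

Kingman, J. F. C. (1964). A martingale inequality in the theory of queues. *Proc. Cambridge Philos. Soc.*, 60:359–361.

Li, Z., Gurushankar, K., Harchol-Balter, M., and Scheller-Wolf, A. (2025). Improving upon the generalized $c\mu$ rule: A Whittle approach. arXiv:2504.10622.

Niño-Mora, J. (2004). Restless bandit marginal productivity indices II: Multi-project case and scheduling a multiclass make-to-order/-stock $M/G/1$ queue. Working paper, Universidad Carlos III de Madrid.

Stolyar, A. L. and Ramanan, K. (2001). Largest weighted delay first scheduling: Large deviations and optimality. *Ann. Appl. Probab.*, 11:1–48.

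Van Mieghem, J. A. (1995). Dynamic scheduling with convex delay costs: The generalized $c\mu$ rule. *Ann. Appl. Probab.*, 5:809–833.

Weber, R. R. and Weiss, G. (1990). On an index policy for restless bandits. *J. Appl. Probab.*, 27:637–648.

Whittle, P. (1988). Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.*, 25A:287–298.
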